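# Hiding highly cyclic structure from complex eigenpairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Highly $k$-cyclic regions of a directed network are often sought through eigenvalues of the stochastic transition matrix near the $k$-th roots of unity. We ask how large the rest of the network must be to hide such a region, so that the spectrum shows only a bulk of radius $r$ and at most $m$ positive outliers, as it would for $m$ classical communities. We answer this for every fixed region as the noise level $\epsilon$ tends to zero. If $m<k$, the least number of vertices is $r^{-(\log(k/m)+o(1))/\epsilon}$. If $m\ge k$, it is of order $1/\epsilon$, with one exception: when $m=k$ is even, it is of order $\epsilon^{-1}\log(1/\epsilon)$. In particular, a 3-cyclic region can pass for three classical communities at linear cost, but for two only at exponential cost. The constructions carry over to simple digraphs drawn from stochastic block models.

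## 1 Introduction

The spectrum of a random walk is a standard summary of a complex network. A group of vertices that holds the walk for a long time typically contributes an eigenvalue near 1, and the number of such eigenvalues is used to estimate the number of communities.

In a directed network, a group may also pass the walk around $k$ classes in a fixed order. Klymko and Sanders [4] proposed finding these highly $k$-cyclic regions from eigenpairs near $\exp(2\pi\iota/k)$. They attach a cyclic region to a host graph by noise edges and give a first-order estimate for the movement of this eigenvalue. Its leading term involves only the noise and the size of the region. In their experiments, enlarging the host leaves the cyclic eigenpair essentially unchanged.

In this work we let the host be arbitrary and ask: *can it disguise a given cyclic region as ordinary community structure, and how large must it be to do so?* Let $N_m(\epsilon)$ be the least size of a network that contains the region with noise $\epsilon$ and has at most $m$ eigenvalues of modulus greater than $r$, all real and positive. Precise definitions are in Section 2. We prove that, as $\epsilon\to0$,

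$$
N_m(\epsilon)=\begin{cases}
r^{-(\log(k/m)+o(1))/\epsilon}, & m<k,\\[2pt]
\Theta\big(\epsilon^{-1}\log(1/\epsilon)\big), & m=k \text{ and } k \text{ is even},\\[2pt]
\Theta(\epsilon^{-1}), & \text{otherwise.}
\end{cases}\tag{1}
$$

Thus a fairly small host can destroy the arguments of the $k$ eigenvalues of the region, but only an enormous one can reduce their number.

Van Lierde, Chow and Delvenne [11] give first-order bounds for globally cyclic graphs. Cheeger inequalities for periodicity are known for Hermitian rotated Laplacians [7, 10], whose spectra differ from that of the transition matrix. Mehta and Schulman [9] show that, for doubly stochastic matrices of order $n$, the worst ratio of spectral gap to edge expansion lies between $\sqrt n$ and $35n$. Their examples are designed as a whole, whereas our region is prescribed.

The closest work concerns the nonnegative inverse eigenvalue problem. Boyle and Handelman [1] characterize the nonzero spectra of primitive matrices, and their Submatrix Theorem inserts a prescribed block under trace conditions, with no bound on the order. Laffey [5] bounds the order, non-optimally in general, when no block is prescribed. We borrow the power series factorization method of Kim, Ormes and Roush [3], and the idea of splitting a series into many equal factors, as in [6]. The new ingredients are a factorization scale by scale that attains the optimal order, and a lower bound for even $k$ that gains a logarithm over the Johnson–Loewy–London inequalities [2, 8].

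Section 2 fixes notation, and Section 3 gives two examples. The lower bounds are proved in Section 4 and the matching constructions in Section 5. Section 6 treats simple digraphs, and Section 7 concludes.

## 2 Definitions and Notation

We identify a weighted digraph, loops allowed, with its row-stochastic transition matrix $B$. The *weight* of a walk is the product of its transition probabilities, so $\operatorname{tr}B^t$ is the total weight of the closed walks of length $t$ with a marked start. Let $f_i(z)$ be the generating function of the first return time to vertex $i$, and let $B_{(i)}$ be $B$ with that vertex deleted. Then

$$
[(I-zB)^{-1}]_{ii}=\frac1{1-f_i(z)},\qquad \det(I-zB)=(1-f_i(z))\det(I-zB_{(i)}).\tag{2}
$$

Fix $k\ge2$ and put $\theta=\exp(2\pi\iota/k)$, where $\iota^2=-1$. The *region* is a fixed irreducible stochastic matrix $B_S$ of period $k$ on $S=V_0\cup\dots\cup V_{k-1}$, with edges from $V_c$ to $V_{c+1 \bmod k}$. By the Perron–Frobenius theorem,
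$$\det(I-zB_S)=(1-z^k)\Delta(z),$$
where the eigenvalues described by $\Delta$ have modulus less than 1. Fix $r\in(0,1)$ larger than all their moduli. An *outlier* is an eigenvalue of modulus greater than $r$, counted with algebraic multiplicity.

**Definition 2.1 (Hidden Cyclic Structure).** An *$\epsilon$-extension* of the region is an irreducible stochastic matrix $B$ such that, entrywise,
$$B\ge(1-\epsilon)\begin{bmatrix}B_o&0\\0&B_S\end{bmatrix}$$
for some primitive stochastic matrix $B_o$, the *host*. For $m\ge1$, $N_m(\epsilon)$ is the least order $n$ of an $\epsilon$-extension with at most $m$ outliers, all real and positive.

This is the weighted form of the noise model of [4]. Adding edges that raise the out-degrees from $d_i$ to $\hat d_i$ gives the displayed inequality with $\epsilon=\max_i(\hat d_i-d_i)/\hat d_i$.

Throughout, $\epsilon$ is sufficiently small. Positive constants $C,c$ may depend on $B_S$, $m$, $r$ and other fixed parameters, but never on $\epsilon$. The coefficient of $z^t$ in a series $x$ is written $x_t$ or $[z^t]x$.

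## 3 A Motivating Example

Let the region be a directed triangle. Many hosts have no effect on its cyclic eigenvalue.

**Example 3.1 (An Indifferent Host).** Suppose each vertex of $S$ follows the triangle with probability $e^{-\epsilon}$ and otherwise jumps into the host, all three with the same distribution. The left eigenvector of $B_S$ for $\theta$ sums to zero. Padded with zeros, it is therefore a left eigenvector of $B$ for $e^{-\epsilon}\theta$, however large the host is.

A successful host must therefore notice where the walk left the region. Counting closed walks suggests what such a host can achieve.

**Example 3.2 (Three Classical Communities).** The matrix $e^{-\epsilon}I+(1-e^{-\epsilon})\mathbf 1\mathbf 1^T/3$ describes three classical communities. Its eigenvalues are $1,e^{-\epsilon},e^{-\epsilon}$, so its closed walks of length $t$ weigh $1+2e^{-\epsilon t}$. Those inside the triangle weigh $3e^{-\epsilon t}$ if $3\mid t$, and nothing otherwise. Hence this spectrum leaves room for the triangle. With only two outliers there is a deficit until $t\approx\log(3/2)/\epsilon$, and it must be covered by eigenvalues that contribute at most $r^t$ each.

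## 4 The case of a small host

The bounds in this section use only the inequality $B\ge(1-\epsilon)B_S$ on $S\times S$.

### 4.1 The number and position of the outliers

**Theorem 4.1.** *If an $\epsilon$-extension of order $n$ has at most $m<k$ outliers, then*
$$\log n\ge\epsilon^{-1}\log(k/m)\log(1/r)-O(\log(1/\epsilon)).$$

*Proof.* For $k\mid t$,
$$m+nr^t\ge\operatorname{tr}B^t\ge(1-\epsilon)^t\operatorname{tr}B_S^t\ge k(1-\epsilon)^t-nr^t .$$
Take the largest multiple $t$ of $k$ with $k(1-\epsilon)^t\ge m(1+\epsilon)$. Then $t=\epsilon^{-1}\log(k/m)-O(1)$ and $2n\ge\epsilon r^{-t}$. ∎

**Theorem 4.2.** *Every $\epsilon$-extension of order $n$ has an eigenvalue within $2n\epsilon$ of $\theta$. Consequently $N_m(\epsilon)\ge c/\epsilon$ for every $m$.*

*Proof.* We may assume $\theta$ is not an eigenvalue. Put $G=(I-\bar\theta B)^{-1}$. By (2) and continuity, $G_{ii}=1/(1-f_i(\bar\theta))$, which has positive real part.

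For $i\in S$, let $f_i^S$ be the first-return series of $B_S$, and put $\eta_i=1-f^S_i(1-\epsilon)$. The series $f_i(z)-f_i^S((1-\epsilon)z)$ has nonnegative coefficients with sum $\eta_i$. Since $f_i^S$ is a series in $z^k$, it follows that $1-f_i(\bar\theta)$ lies in the disk with center $\eta_i$ and radius $\eta_i$. Hence $\operatorname{Re}G_{ii}\ge1/(2\eta_i)$. Summing over the eigenvalues $\mu$ of $B$,
$$\sum_\mu\frac1{|\theta-\mu|}\ge\operatorname{Re}\operatorname{tr}G\ge\frac12\operatorname{tr}\,(I-(1-\epsilon)B_S)^{-1}\ge\frac1{2\epsilon}.$$
This gives the first claim. The second follows because $\theta$ has positive distance from $[0,1]\cup\{|\mu|\le r\}$. ∎

### 4.2 Even periods

When $m=k$, the region uses up almost all the weight available to closed walks of length divisible by $k$. The host must still supply closed walks of all other lengths. If $k$ is even, two walks of length $k/2$ modulo $k$ that meet combine into one of length divisible by $k$. They must therefore rarely meet, even when their lengths are very different.

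**Theorem 4.3.** *If $k$ is even, then $N_k(\epsilon)\ge c\,\epsilon^{-1}\log(1/\epsilon)$.*

*Proof.* Let $B$ be an $\epsilon$-extension with at most $k$ outliers, all positive. We may assume $n\le\epsilon^{-2}$. Put
$$\ell=\lceil4\log(1/\epsilon)/\log(1/r)\rceil,\qquad Z=\epsilon^{-1/(4k)}.$$
For $t\ge\ell$ we have $nr^t\le\epsilon^2$, so $1-\epsilon^2\le\operatorname{tr}B^t\le k+\epsilon^2$. Let $H$ be the principal submatrix of $B$ outside $S$, and write $u_t(i)=(H^t)_{ii}$ and $h_t=\operatorname{tr}H^t$.

Subtracting the walks inside $S$, as in Theorem 4.1, gives
$$h_t\le C\epsilon t\qquad(t\ge\ell,\ k\mid t).\tag{3}$$
If $k\nmid t$ and $i\in S$, then $(B^t)_{ii}\le1-(1-\epsilon)^t\le\epsilon t$. So the closed walks of length $t$ that meet $S$ weigh at most $|S|\epsilon t^2$. Hence $h_t\ge1/2$ when $\ell\le t\le Z$ and $k\nmid t$. Also $h_t\le k+1$ for all $t\ge\ell$.

Now apply $u_s(i)^p\le h_{ps}$ and (3). Taking $p=k$ for $s\ge\ell$ and $p=k\lceil\ell/s\rceil$ for $s<\ell$, we obtain
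$$u_s(i)\le CZ^{-3}\quad(\ell\le s\le Z),\qquad u_s(i)\le\epsilon^{s/(4k\ell)}\le\zeta^s\quad(1\le s<\ell),\tag{4}$$
for a constant $\zeta<1$.

Fix a large constant $K$. Call a closed walk in $H$ *tidy* if

- (a) positions at cyclic distance at least $\ell$ carry different vertices, and
- (b) the starting vertex occurs only at cyclic distance less than $K$ from the start.

Let $2\ell\le t\le Z$. By (4), the closed walks of length $t$ that violate (a) weigh at most
$$t\sum_{\ell\le s\le t/2}\sum_iu_s(i)u_{t-s}(i)\le C/Z .$$
Those that violate only (b) weigh at most $2(k+1)\sum_{s\ge K}\zeta^s$, which is at most $1/8$ for large $K$. Let $v_t(i)$ be the weight of the tidy walks of length $t$ starting at $i$. Then $\sum_iv_t(i)\ge1/4$ whenever $2\ell\le t\le Z$ and $k\nmid t$.

A *cut* of a closed walk $w$ of length $T$ is a pair $(s,t)$, with $s\in\mathbb Z_T$ and $2\ell\le t\le T-2\ell$, such that $w$ read from position $s$ is a tidy closed walk of length $t$ followed by one of length $T-t$. Its *endpoints* are the positions $s$ and $s+t$. We claim that
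$$\sum_{\text{cuts }(s,t)\text{ of }w}\frac1t\le24K.\tag{5}$$

Choose a cut with least $t$, say $t=t_0$, and rotate $w$ so that this cut is $(0,t_0)$. Every cut has an endpoint within distance $\ell$ of the arc $[0,t_0]$. Otherwise its two endpoints would violate (a) for the tidy walk on $[t_0,T]$. There are at most $3t_0$ such positions. By (b), the vertex at an endpoint of any cut occurs at most $4K$ times in $w$, so each position is an endpoint of at most $8K$ cuts. Thus there are at most $24Kt_0$ cuts, which proves (5).

Weights are invariant under rotation. So for $k\mid T$, (5) and (3) give
$$\sum_{2\ell\le t\le T-2\ell}\frac1t\sum_iv_t(i)v_{T-t}(i)\le\frac{24K\,h_T}{T}\le C\epsilon.\tag{6}$$

Let $\mathcal J=\{j:2\ell\le2^j\le Z/2\}$, so that $|\mathcal J|\ge c\log(1/\epsilon)$. For $j\in\mathcal J$, define the nonnegative vector
$$\mu_j=2^{-j}\sum_{2^j\le t<2^{j+1},\ t\equiv k/2\ (\mathrm{mod}\ k)}v_t .$$
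Then $\|\mu_j\|_1\ge c$. Summing (6) over the multiples $T\le2^{j+2}$ of $k$ shows that $\sum_{j'\le j}\langle\mu_{j'},\mu_j\rangle\le C\epsilon$. By Cauchy–Schwarz,
$$\frac{c^2|\mathcal J|^2}{n}\le\Big\|\sum_{j\in\mathcal J}\mu_j\Big\|_2^2\le2C\epsilon|\mathcal J|,$$
and the theorem follows. ∎

## 5 The case of a large host

We now build extensions with a prescribed determinant $\det(I-zB)$. The first step reduces this to sign conditions on power series. The other two steps verify those conditions.

### 5.1 From power series to digraphs

The next lemma adapts the reduction in [3] so that it includes the region and respects the noise bound.

**Lemma 5.1.** *Let $q_i=1-f_i$, $1\le i\le\nu$, be polynomials of degree at most $\ell$, where $f_i$ has nonnegative coefficients, $f_i(0)=0$ and $0<f_i(1)<1$. Suppose $q_\nu=1-e^{-k\epsilon}z^k$. Let $D$ be a real polynomial with $D(0)=1$ and $D(1)=0$, and put $F_i=D/(q_1\cdots q_i)$. Suppose that, for some integer $n_0\ge\max(\deg D,\nu+1,\ell)$,*

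1. *$[z^t]F_\nu<0$ for all $t\ge1$, and*
2. *$[z^t]F_i<0$ for all $1\le i\le\nu$ and $t>n_0-\ell$.*

*Then there is an $\epsilon$-extension $B$ of order $O(n_0+\sum_i\deg q_i+1/\epsilon)$ with*
$$\det(I-zB)=D(z)\Delta(e^{-\epsilon}z).$$

*Proof.* Write $F_i=A_i-Y_i$, where $A_i$ collects the terms of degree at most $n_0$. For $F_0=D$ we have $Y_0=0$. Comparing terms of degree greater than $n_0$ in $q_iF_i=F_{i-1}$ gives $q_iY_i=Y_{i-1}+p_i$, where $p_i$ is the part of $-f_iA_i$ of degree greater than $n_0$. By hypothesis 2, $p_i$ is nonzero and has nonnegative coefficients. Its degree is at most $n_0+\ell$. Therefore
$$1-F_\nu=(1-A_\nu)+\sum_{i=1}^\nu\frac{p_i}{q_i\cdots q_\nu}.\tag{7}$$
Every term has nonnegative coefficients, and the total at $z=1$ is 1. We realize (7) as a first-return series.

We twice use a path with *prescribed departures*. Suppose finitely many ways of leaving a directed path are given, with probabilities summing to 1. End the path at the last departure, and divide each probability by the chance of reaching its vertex. A walk started at the first vertex then uses each departure with the prescribed probability.

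*Modules $i<\nu$.* Module $i$ consists of a hub and a path of $\deg q_i-1$ vertices leading to it. With probability $[z^t]f_i$, the hub jumps so as to return after exactly $t$ steps. With probability $q_i(1)$ it exits the module. The determinant of the module is $q_i$. For a walk entering at the hub, the number of vertices visited, counted with repetition, has generating function $zq_i(1)/q_i(z)$.

*Module $\nu$.* Put $\beta=e^{-k\epsilon}$ and $K=\lceil2/\epsilon\rceil$. This module consists of an entry path $y_0,y_1,\dots$, the set $S$, and an exit path $w_1\to\dots\to w_{kK}$, which the walk leaves from $w_{kK}$. On $S$ use $e^{-\epsilon}B_S$, and send each vertex of $V_c$ to $w_{c+1}$ with probability $1-e^{-\epsilon}$. Put
$$\pi_l=(1-\beta)\beta^l\min\{1,(2K-1-l)/K\},$$
and prescribe these departures from the entry path:

- from $y_{kl}$ to a fixed vertex of $V_0$, with probability $\beta^{K+l}/K$, for $0\le l<K$;
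- from $y_{kl}$ to $w_{kK}$, with probability $\pi_l$, for $0\le l\le2K-3$;
- from $y_{k(K-2)+1}$ to $w_1$, with probability $\pi_{2K-2}$.

A walk at $y_0$ at time 0 reaches $w_{kK}$ at a time $kX+1$. The route through $S$ from $y_{kl'}$ contributes $(1-\beta)\beta^l/K$ to $\Pr(X=l)$ for each $l\ge K+l'$. The other routes contribute $\pi_l$ for $l\le2K-2$. Thus $\Pr(X=l)=(1-\beta)\beta^l$ for every $l\ge0$, which also shows that the prescribed probabilities sum to 1.

The number of vertices visited therefore has generating function $z^2q_\nu(1)/q_\nu(z)$. All cycles of the module lie in $S$, so its determinant is $q_\nu(z)\Delta(e^{-\epsilon}z)$.

For $l<K$, the walk reaches $y_{kl}$ with probability at least
$$\sum_{l\le l'\le l+K/2}\pi_{l'}\ge\tfrac12(1-e^{-2})\beta^l .$$
Hence the transition probability from $y_{kl}$ into $S$ is at most $2\beta^K/(K(1-e^{-2}))<\epsilon$.

*Assembly.* Connect the exit of module $i$ to the entry of module $i+1$. Connect the exit of module $\nu$ to the first vertex $x_1$ of a new path $x_1,x_2,\dots$. On this path prescribe departures

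- from $x_t$ to $x_1$, with probability $-[z^t]F_\nu$, for $1\le t\le n_0$;
- from $x_{t-(\nu-i+2)}$ to module $i$, with probability $[z^t]p_i/(q_i(1)\cdots q_\nu(1))$.

The first-return series of $x_1$ is then (7). Once $x_1$ is deleted, every cycle lies in a single module. So (2) gives
$$\det(I-zB)=F_\nu\,q_1\cdots q_\nu\,\Delta(e^{-\epsilon}z)=D(z)\Delta(e^{-\epsilon}z).$$

The graph is strongly connected, and it remains so when $S$ is deleted, because of the departure to $w_1$. It has a loop at $x_1$. Every vertex outside $S$ enters $S$ with probability at most $\epsilon$. Normalizing the rows of the submatrix outside $S$ thus gives a primitive host $B_o$ as in Definition 2.1. ∎

### 5.2 Factoring scale by scale

We first choose the target $D$. If $m\ge k$, put $\gamma=\epsilon/4$, $\psi=0$ and $g=1$. If $m<k$, fix $\delta\in(0,1/4)$ and put
$$\gamma=\delta\epsilon,\quad \tau=\Big\lceil\frac{\log(k/m)}{\epsilon-4\gamma}\Big\rceil,\quad\psi(z)=k\sum_{t=1}^\tau\frac{z^t}t,\quad E=\lceil2\psi(1/r)\rceil,\quad g=\Big(1-\frac\psi E\Big)^E .$$
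In both cases $g$ has no zero in $|z|\le1/r$. Set
$$a=e^{-\gamma},\qquad R=e^{2\gamma},\qquad\lambda=e^{-4\gamma},\qquad D(z)=(1-z)(1-\lambda z)^{m-1}g(z).$$

With $q_\nu=1-e^{-k\epsilon}z^k$, we have
$$\frac{(1-\lambda z)^me^{-\psi}}{q_\nu}=\exp\Big(-\sum_{t\ge1}\frac{b_t}tz^t\Big),\qquad b_t=m\lambda^t+t\psi_t-ke^{-\epsilon t}\mathbf 1_{k\mid t}.\tag{8}$$
The choice of $\tau$ ensures $0\le b_t\le C\lambda^t$. Define a set $\mathcal A$ of positive integers and an exponent $\alpha$ as follows.

| Case | $\mathcal A$ | $\alpha$ |
|---|---|---|
| $m>k$ | all $t$ | $1/2$ |
| $m=k$ odd | $t$ with $k\nmid t$ | $1/2$ |
| otherwise | empty | $1$ |

On $\mathcal A$ we have $b_t\ge\lambda^t$. If $m=k$, then $b_t=0$ for $k\mid t$.

Fix a smooth nonincreasing function $\chi$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. We use a small constant $\eta\le e^{-9}$ and large constants $\Lambda\ge1$ and $M$. Put
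$$\rho_t=\eta\sqrt{\gamma/t}\;\chi(\gamma t)\mathbf 1_{\mathcal A}(t),\qquad\phi_t=b_t/t-\rho_t .$$
Then $0\le\phi_t\le C\lambda^t/t$. The reserved amount $\rho$ will absorb the errors of the factorization.

Let $T_j=2^j$, and choose $J$ so that $L=T_J$ lies in $[\Lambda/\gamma,2\Lambda/\gamma)$. For $0\le j\le J$ and each residue $c$ modulo $k$, put
$$\phi_{j,c}(z)=\sum_{t\ge1,\ t\equiv c}\big(\chi(t/T_j)-\chi(2t/T_j)\big)\phi_tz^t,\qquad M_j=\lceil M(L/T_j)^\alpha\rceil .$$
The coefficients of $\phi_{j,c}$ are nonnegative and supported in $[T_j/2,2T_j]$. Also $\sum_{j,c}\phi_{j,c}=\sum_t\chi(t/L)\phi_tz^t$.

The factors $q_1,\dots,q_\nu$ are, in order:

- $q_1=1-\kappa\sum_{t\ge1}\chi(t/L)\lambda^tz^t$, where $\kappa>0$ is chosen so that $q_1(1/a)=0$;
- $M_j$ copies of $1-\phi_{j,c}/M_j$ for each nonzero $\phi_{j,c}$, listed by increasing $j$ and said to have *scale* $T_j$;
- $q_\nu$.

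Their total degree is
$$\sum_i\deg q_i\le C\sum_{j=0}^JM_jT_j=\begin{cases}O(1/\epsilon),&\alpha=1/2,\\O(\epsilon^{-1}\log(1/\epsilon)),&\alpha=1.\end{cases}\tag{9}$$

**Lemma 5.2.** *The constants $\eta,\Lambda,M$ can be chosen so that the $q_i$ have the form required in Lemma 5.1 and $[z^t]F_\nu<0$ for all $t\ge1$. Moreover, on $|z|\le R$ we have $|\phi_{j,c}|\le M_j/2$ and*
$$F_\nu=\frac{1-z}{1-az}e^{x},\qquad q_1=\frac{1-az}{1-\lambda z}e^{-\xi_1},$$
*where $x$ and $\xi_1$ are real power series bounded there by a constant.*

*Proof.* In this proof, constants do not depend on $\eta$, $\Lambda$ or $M$. For a series $x$ with $x_0=0$, define
$$\|x\|=\sup_{t\ge1}\frac{|x_t|}{W_t},\qquad W_t=\big(\gamma+\sqrt{\gamma/t}\,\mathbf 1_{\mathcal A}(t)\big)\frac{e^{-2\gamma t}}{(1+\gamma t)^2}.$$
We have $W_t\le\gamma e^{-2\gamma t}w(\gamma t)$, where $w(u)=(1+u^{-1/2})(1+u)^{-2}$ is decreasing and integrable. Also
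$$\sum_{0<s<t}\gamma\, w(\gamma s)w(\gamma t-\gamma s)\le2w(\gamma t/2)\int_0^{\gamma t/2}w\le C(1+\gamma t)^{-2}.$$
It follows that
$$\sum_t|x_t|R^t\le C\|x\|,\qquad|[z^t](xy)|\le C\|x\|\|y\|\frac{\gamma e^{-2\gamma t}}{(1+\gamma t)^2}.\tag{10}$$
In particular, $\|xy\|\le C\|x\|\|y\|$.

By (8), we have the formal identity $F_\nu=\frac{1-z}{1-az}e^x$, where $x=-\rho+\xi_1+\xi_2+\xi_3+\xi_4$ and
$$\xi_1=-\log\Big(q_1\frac{1-\lambda z}{1-az}\Big),\qquad\xi_2=-\sum_t(1-\chi(t/L))\phi_tz^t,$$
$$\xi_3=\sum_{j,c}\sum_{l\ge2}\frac{\phi_{j,c}^{\,l}}{lM_j^{l-1}},\qquad\xi_4=\log g+\psi .$$
We show that each $\|\xi_i\|$ can be made arbitrarily small.

*The term $\xi_1$.* Put $\omega=q_1-(1-az)/(1-\lambda z)$. Its coefficients are $\omega_t=(\kappa_0-\kappa\chi(t/L))\lambda^t$ for $t\ge1$, where $\kappa_0=e^{3\gamma}-1$. The equation $q_1(1/a)=0$ gives $\kappa_0\le\kappa\le\kappa_0/(1-e^{-3\Lambda})$. Hence $|\omega_t|\le C\gamma e^{-\Lambda}e^{-3\gamma t}$. Since $\omega(1/a)=0$,
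$$\Big|[z^t]\frac{\omega}{1-az}\Big|=\Big|\sum_{s>t}\omega_sa^{t-s}\Big|\le Ce^{-\Lambda}e^{-3\gamma t}.$$
Now $e^{-\xi_1}=1+\omega+(a-\lambda)z\omega/(1-az)$ and $a-\lambda\le3\gamma$. So $\|\xi_1\|\le Ce^{-\Lambda}$ for large $\Lambda$.

*The term $\xi_2$.* Only indices with $\gamma t\ge\Lambda$ occur, so $\|\xi_2\|\le Ce^{-\Lambda}$.

*The term $\xi_3$.* Multiply the $t$-th coefficient of $\phi_{j,c}$ by $e^{3\gamma t+t/T_j}$. For some constant $\sigma$, the resulting numbers are at most $\sigma/T_j$ and have sum at most $\sigma$. Take $M\ge2\sigma$, so that $|\phi_{j,c}|\le M_j/2$ on $|z|\le R$. For $l\ge2$,
$$[z^t]\phi_{j,c}^{\,l}\le\sigma^lT_j^{-1}e^{-3\gamma t-t/T_j}\mathbf 1_{t\ge T_j}.$$
Since $1/(M_jT_j)\le M^{-1}\gamma^\alpha T_j^{\alpha-1}$, summing over $l$, $c$ and $j$ gives
$$0\le[z^t]\xi_3\le CM^{-1}\gamma^\alpha t^{\alpha-1}e^{-3\gamma t}.$$
This is at most $CW_t/M$, except possibly when $m=k$ is odd and $k\mid t$.

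In that case $\phi_{j,0}=0$. For $c\not\equiv0$, the square $\phi_{j,c}^2$ is supported on the residue $2c$, which is nonzero because $k$ is odd. So only terms with $l\ge3$ contribute, and we may replace $1/(M_jT_j)$ by $1/(M_j^2T_j)\le\gamma/M$. Thus $\|\xi_3\|\le C/M$ in every case.

*The term $\xi_4$.* This vanishes unless $m<k$. In that case $\|\psi\|\le C/\gamma$, while $E\ge r^{-\tau}/\tau$ is exponentially large in $1/\epsilon$. So $\|\xi_4\|\le C\|\psi\|^2/E\to0$.

Given $\eta$, choose $\Lambda$ and $M$ so that $\sum_i\|\xi_i\|\le\eta$ for small $\epsilon$. Then $\|x\|\le C\eta$, and (10) gives the asserted bounds on $|z|\le R$. Also $q_1(1)>q_1(1/a)=0$, so all the factors have the required form.

Finally, write $(1-z)/(1-az)=1-U$, where $U_t=(1/a-1)a^t\ge\gamma a^t$ for $t\ge1$. We have $x_t\le2\eta U_t$ for all $t$. Indeed, if $t\in\mathcal A$ and $\gamma t\le1$, then $-\rho_t$ cancels the square-root part of $\eta W_t$. For all other $t$, $W_t\le2U_t$. By (10),
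$$|[z^t](e^x-1-x)|\le C\eta^2U_t,\qquad|[z^t]\,U(e^x-1)|\le C\eta U_t .$$
Hence $[z^t]F_\nu\le-(1-C\eta)U_t$, which is negative once $\eta$ is fixed small enough. ∎

### 5.3 The intermediate quotients

From now on $\eta$, $\Lambda$ and $M$ are fixed.

**Lemma 5.3.** *For $1\le i<\nu$, we have $[z^t]F_i<0$ whenever $t\ge C\epsilon^{-1}\log(1/\epsilon)$. If $m\ge k$, this holds whenever $t\ge C/\epsilon$. The constant does not depend on $i$.*

*Proof.* Put $\Pi=\prod_{i<i'<\nu}q_{i'}$, so that
$$F_i=\frac{1-z}{1-az}e^xq_\nu\Pi .$$
The only pole of this rational function in $|z|\le R$ is $1/a$. Therefore
$$[z^t]F_i=-Qa^t+\frac{R^{-t}}{2\pi}\int_0^{2\pi}F_i(Re^{\iota\vartheta})e^{-\iota t\vartheta}\,d\vartheta,\tag{11}$$
where
$$Q=(1/a-1)e^{x(1/a)}q_\nu(1/a)\Pi(1/a)\ge c\gamma^2\Pi(1/a)>0.$$

Let $T$ be the scale of $q_i$, with $T=1$ if $i=1$. On the circle $|z|=R$, put
$$d=d(z)=\min\{|1-z|,\ |1-z^k|+1/T\}.$$
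On this circle $|1-z|$, $|1-az|$ and $|1-\lambda z|$ are comparable. Moreover $\gamma\le d\le C$ and $|q_\nu|\le C|1-z^k|\le Cd$.

A factor $q$ of scale $T_j$ satisfies
$$|\log q(z)-\log q(1/a)|\le CM_j^{-1}\min\{1,T_j|1-z|\},$$
because $|\phi_{j,c}|\le C$ and $|\phi_{j,c}'|\le CT_j$ on the disk. There are at most $kM_j$ factors of scale $T_j$, and those in $\Pi$ have scales in $[T,L]$. So
$$|\log\Pi(z)-\log\Pi(1/a)|\le C\sum_{T\le T_j\le L}\min\{1,T_j|1-z|\}\le C+C\log(d/\gamma).$$
The last step uses $\min\{1/T,|1-z|\}\le d$ and $L\le C/\gamma$. Thus, for a constant $A$,
$$|F_i(z)|\le C\gamma\,\Pi(1/a)\,(d/\gamma)^A\qquad(|z|=R).\tag{12}$$
The ratio of the second term of (11) to the first is therefore at most $C\gamma^{-1-A}e^{-\gamma t}$ in modulus. This proves the first claim.

Now let $m\ge k$, and write $\partial=z\,d/dz$. We show that, for each fixed $l\ge1$,
$$|\partial^l\log F_i|\le Cd^{-l}\qquad(|z|=R).\tag{13}$$
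We treat the factors of $F_i=D/(q_1\cdots q_i)$ in turn.

For $D=(1-z)(1-\lambda z)^{m-1}$, direct differentiation gives $|\partial^l\log D|\le C|1-z|^{-l}$.

For $q_1$, extend $t\mapsto\kappa t^l\chi(t/L)\lambda^t$ by zero to $t<0$. This function is supported in $[0,2L]$, and its $(l-1)$-th derivative has Lipschitz constant $O(\gamma)$. Its $l$-th differences therefore have absolute sum $O(1)$, so $|(1-z)^l\partial^lq_1|\le C$. By Lemma 5.2, $|q_1|\ge c$ on the circle. The chain rule gives $|\partial^l\log q_1|\le C|1-z|^{-l}$.

On the residue class $c$, the coefficients of $\partial^l\phi_{j,c}$ are the values of a smooth function supported in $[T_j/2,2T_j]$ whose $s$-th derivative is $O(T_j^{l-1-s})$. Taking either no differences or $l+1$ differences of step $k$, we obtain
$$|\partial^l\phi_{j,c}|\le CT_j^l\,(1+T_j|1-z^k|)^{-l-1}.$$
By the chain rule, the same bound divided by $M_j$ holds for $\partial^l\log(1-\phi_{j,c}/M_j)$. The factors $q_2,\dots,q_i$ have scale at most $T$, so together they contribute at most
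$$C\sum_{T_j\le T}T_j^l(1+T_j|1-z^k|)^{-l-1}\le C(|1-z^k|+1/T)^{-l}.$$
This proves (13), and hence $|\partial^lF_i|\le C|F_i|d^{-l}$.

Fix an integer $l\ge A+2$ and integrate by parts $l$ times in (11). By (12), the integral has modulus at most
$$Ct^{-l}\gamma^{1-l}\,\Pi(1/a)\int_0^{2\pi}\frac{\gamma^2\,d\vartheta}{|1-R^ke^{\iota k\vartheta}|^2}\le C(\gamma t)^{-l}\gamma^2\,\Pi(1/a).$$
Since $R^{-t}\le a^t$, the first term of (11) dominates once $\gamma t$ exceeds a constant. ∎

**Theorem 5.1.** *For every region $B_S$, every $r$ as in Section 2, and every $m\ge1$, formula (1) holds. If $m\ge k$, the upper bound is attained by an $\epsilon$-extension with*
$$\det(I-zB)=(1-z)(1-e^{-\epsilon}z)^{m-1}\Delta(e^{-\epsilon}z).$$

*Proof.* The lower bounds are Theorems 4.1–4.3. For the upper bounds, let $t_*$ be the threshold in Lemma 5.3, rounded up. By Lemmas 5.2 and 5.3, Lemma 5.1 applies with
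$$n_0=\deg D+\sum_i\deg q_i+t_*+1 .$$
The outliers of the resulting matrix are $1$ and $m-1$ copies of $\lambda$.

If $m\ge k$, then $\lambda=e^{-\epsilon}$, $\deg D=m$ and $t_*=O(1/\epsilon)$, so (9) gives the stated orders.

If $m<k$, then $\deg D=m+E\tau\le C\tau^2r^{-\tau}$, and all other contributions to the order are polynomial in $1/\epsilon$. Hence
$$\limsup_{\epsilon\to0}\ \epsilon\log N_m(\epsilon)\le\frac{\log(k/m)\log(1/r)}{1-4\delta}.$$
Letting $\delta\to0$ completes the proof. ∎

**Remark 5.1 (The Disguised Triangle).** For a directed triangle, $\Delta=1$. Theorem 5.1 places the triangle in a network on $O(1/\epsilon)$ vertices whose nonzero eigenvalues are exactly $1,e^{-\epsilon},e^{-\epsilon}$, those of the three classical communities in Example 3.2. Imitating only two communities, up to a bulk of radius $r$, takes $r^{-(\log(3/2)+o(1))/\epsilon}$ vertices.

## 6 Stochastic Block Models

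The examples do not depend on edge weights in an essential way. Given an $\epsilon$-extension $B$ of order $n$, form a stochastic block model with $n$ blocks of size $s$. Include each edge from a vertex of block $u$ to a different vertex of block $v$ independently with probability $B_{uv}$. Let $\hat B$ be the transition matrix of the resulting simple digraph.

**Theorem 6.1.** *Fix $B$ and let $s\to\infty$. With probability tending to 1, the following hold.*

1. *The digraph is strongly connected.*
2. *Each vertex in a block of $V_c$ sends all but a fraction $\epsilon+o(1)$ of its edges to blocks of $V_{c+1 \bmod k}$. Each vertex in a host block sends at most such a fraction to blocks of $S$.*
3. *The eigenvalues of $\hat B$ can be matched, with error $o(1)$, to those of $B$ padded with zeros.*

*Proof.* By Hoeffding's inequality and a union bound, every vertex of block $u$ has $(B_{uv}+o(1))s$ out-neighbors in block $v$. This gives statement 2 and shows that all out-degrees are $(1+o(1))s$. Likewise, if $(B^2)_{uv}>0$, then every vertex of block $u$ has a walk of length two to every vertex of block $v$. Since $B$ is primitive, statement 1 follows.

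Let $A$ be the adjacency matrix and $X=A-\mathbb EA$. The entries of $X$ are independent, centered and bounded, so $\mathbb E\operatorname{tr}(XX^T)^2=O(s^3)$. Thus $\|X\|_2=o(s)$ in probability, and
$$\|\hat B-B\otimes\mathbf 1\mathbf 1^T/s\|_2\to0 .$$
The matrix $B\otimes\mathbf 1\mathbf 1^T/s$ is unitarily equivalent to $B\oplus0$. Its resolvent is therefore bounded, independently of $s$, outside small disks about 0 and the eigenvalues of $B$. Along the segment from this matrix to $\hat B$, no eigenvalue can leave those disks, which gives statement 3. ∎

Thus (1) also describes the number of blocks needed to hide a cyclic community in a model of this form.

## 7 Conclusions and Further Work

We have determined how large a network must be to make a given cyclic region look like classical community structure. The eigenvalue near $\theta$ is guaranteed when $n\epsilon$ is small, and can be absent once $n\epsilon$ exceeds a constant. The presence of at least $k$ outliers is far more robust: it persists until $\log n$ is of order $1/\epsilon$. In the borderline case $m=k$, the cost depends on the parity of $k$, which decides whether two host walks in the same nonzero residue class can combine into a walk of length divisible by $k$.

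Our hosts are designed for the purpose, and we make no claim that they resemble observed networks. We have not determined the constants in the two polynomial cases, or treated radii $r$ below the region's own bulk. It would also be interesting to find the cost when the extension must be doubly stochastic, and the least number of vertices, rather than blocks, among simple digraphs.
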